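\documentclass[a4paper,12pt]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hang,small,bf]{caption}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\crs}{cr}

\title{On the Tight Approximation Ratio of Grid Paths for the Weighted Region Problem in Square Tessellations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The weighted region problem asks for a cheapest path through polygonal regions, each of which has its own cost per unit length.
When the regions form a square tessellation and the end points are centers of squares, a common approximation is a shortest path in the $8$-neighbor graph on the centers.
We prove that the worst-case ratio of this method is exactly $\sqrt{2}$; the best earlier upper bound was $\sqrt{2}+1$.
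If the weights are restricted to $[1,W]$ with $W\geq 1.254$, we prove that the worst-case ratio is exactly $\min\{\sqrt{2},(1+W)/2\}$.
For cubes in dimension $d$ with $3^d-1$ neighbors and arbitrary non-negative weights, it is exactly $\sqrt{d}$.
\end{abstract}

\section{Introduction}

An instance of the \textit{weighted region problem} consists of a polygonal subdivision of the plane, a weight for each region, and two points.
Moving inside a region costs its weight per unit length, and a cheapest path between the two points is sought.
Mitchell and Papadimitriou~\cite{MP} formulated the problem and gave a $(1+\varepsilon)$-approximation algorithm, and a faster one is due to Aleksandrov et al.~\cite{AMS}.
Exact solutions cannot in general be computed in the algebraic computation model over the rationals~\cite{CGMOS}.

If the regions are the squares of a tessellation, there is a much simpler method.
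One joins the center of each square to the centers of the eight surrounding squares, and computes a shortest path in the resulting \textit{grid graph}.
For paths between two centers, Jaklin et al.~\cite{JTG} bounded the loss of this method by a factor of $4+\sqrt{4-2\sqrt{2}}\approx 5.08$.
Jaklin~\cite{J} lowered the bound to $2\sqrt{2}\approx 2.83$, and Kakimura and Katsu~\cite{KK} to $\sqrt{2}+1\approx 2.41$, which is the best bound that we know of.
The latter authors also pointed out that the ratio can be as large as $\sqrt{2}$.

Our main result closes this gap: \textit{the worst-case ratio is exactly $\sqrt{2}\approx 1.41$} (Theorem~\ref{thm:main}).
The proof samples the optimal path at unit intervals, starting from a random offset, and rounds each sample to the nearest center.

We then sharpen the bound for weights in an interval $[1,W]$ (Theorem~\ref{thm:bounded}).
For every $W\geq W_0$, where $W_0=1.2535\ldots$, the supremum of the ratio is exactly
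\[
\min\left\{\sqrt{2},\ \frac{1+W}{2}\right\}.
\]
Hence it is smaller than $\sqrt{2}$ precisely when $W<2\sqrt{2}-1$.
For $1<W<W_0$ we do not determine the supremum, but our upper and lower bounds differ by less than $2.6\%$, and they coincide at $W=1$.
The additional step here is to reflect parts of the path across the sides of the squares before sampling, which removes zigzags.
Figure~\ref{fig:tight} shows the extremal instances.
Finally, the main result extends to cubes in dimension $d$, where the worst-case ratio is $\sqrt{d}$ (Theorem~\ref{thm:dim}).

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.1]
\foreach \x/\y in {0/1,1/0,2/1} \fill[gray!30] (\x,\y) rectangle ++(1,1);
\draw[very thin] (0,0) grid (3,2);
\foreach \x/\y/\a in {0/0/0,1/0/2,2/0/0} \node at (\x+0.85,\y+0.18) {\scriptsize$\a$};
\foreach \x/\y/\a in {0/1/2,1/1/1,2/1/2} \node at (\x+0.85,\y+0.82) {\scriptsize$\a$};
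\draw[line width=2pt] (0.5,0.5)--(1.5,1.5)--(2.5,0.5);
\draw[red,very thick] (0.5,0.5)--(1,1)--(2,1)--(2.5,0.5);
\fill (0.5,0.5) circle (0.06) node[left]{$s$};
\fill (2.5,0.5) circle (0.06) node[right]{$g$};
\node at (1.5,-0.4) {\small (a)};
\begin{scope}[xshift=4cm]
\foreach \x/\y in {0/1,1/0,2/1,3/0,4/1,5/0,6/1} \fill[gray!30] (\x,\y) rectangle ++(1,1);
\draw[very thin] (0,0) grid (7,2);
\draw[line width=2pt] (0.5,0.5)--(6.5,0.5);
\draw[red,very thick] (0.5,0.5)--(1,1)--(6,1)--(6.5,0.5);
\fill (0.5,0.5) circle (0.06) node[left]{$s$};
\fill (6.5,0.5) circle (0.06) node[right]{$g$};
\node at (3.5,-0.4) {\small (b)};
\end{scope}
\end{tikzpicture}
\caption{Shortest paths on the grid graph (black) and cheaper paths in the plane (red). In (a), the numbers are the weights and the ratio is $\sqrt{2}$. In (b), white squares have weight $1$ and gray squares have weight $W\in[W_0,2\sqrt{2}-1]$; the ratio tends to $(1+W)/2$ as the strip gets longer.}
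\label{fig:tight}
\end{figure}

A tight bound was already known for the graph whose vertices are the \textit{corners} of the squares.
For paths between corners, Bose et al.~\cite{BEOSsq} proved that its ratio is $\sqrt{4-2\sqrt{2}}\approx 1.08$, the same as for uniform weights.
They also treated hexagons~\cite{BEOSsq} and triangles~\cite{BEOStri}.
For grids whose cells are either free or blocked, we refer to Bailey et al.~\cite{BNTK,BTUKN}.
Our proofs do not use these results.

\section{Problem Setting}

We work in the model of Jaklin et al.~\cite{JTG}, mostly with the notation of~\cite{KK}.
Write $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ and $\|\cdot\|_\infty$ be the Euclidean norm and the maximum norm.
A \textit{half-integer} is an element of $\mathbb{Z}+\frac12$.

For $x\in[m]$ and $y\in[n]$, let $S_{xy}$ be the closed axis-parallel unit square with center $v_{xy}=(x,y)$, and let the real number $\alpha_{xy}\geq 0$ be its weight.
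The union of the squares is the rectangle $\mathcal{S}=[\frac12,m+\frac12]\times[\frac12,n+\frac12]$.
For $p\in\mathcal{S}$, put
\[
\alpha(p)=\min\{\alpha_{xy}\mid p\in S_{xy}\}.
\]
The start point $s$ and the goal point $g$ are two distinct centers.
A \textit{path} from $s$ to $g$ is a Lipschitz map $\pi:[0,L]\to\mathcal{S}$ with $\pi(0)=s$ and $\pi(L)=g$.
Its length $C(\pi)$ and its length $C_\infty(\pi)$ in the maximum norm are
\[
C(\pi)=\int_0^L\alpha(\pi(t))\,\|\pi'(t)\|\,dt
\quad\text{and}\quad
C_\infty(\pi)=\int_0^L\alpha(\pi(t))\,\|\pi'(t)\|_\infty\,dt.
\]
Clearly $C_\infty(\pi)\leq C(\pi)$.
As is usual~\cite{MP,BEOSsq}, a path along a common side of two squares pays the smaller weight.
Charging it more would not affect the validity of our upper bounds.

The \textit{grid graph} $G=(V,E)$ is given by
\begin{itemize}
\item $V=\{v_{xy}\mid x\in[m],\ y\in[n]\}$, and
\item $E=\{(u,v)\mid u,v\in V,\ \|u-v\|_\infty=1\}$.
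\end{itemize}
An edge $e=(u,v)$ has weight
\begin{equation}\label{eq:w}
w(e)=\|u-v\|\cdot\frac{\alpha(u)+\alpha(v)}{2},
\end{equation}
which is the weighted length of the segment $uv$.
Here $\|u-v\|$ is $1$ for horizontal and vertical edges and $\sqrt{2}$ for diagonal edges.
The length $C(P)$ of a path $P$ on $G$ is the total weight of its edges.

Throughout, $\pi^\ast$ is a shortest path from $s$ to $g$ in $\mathcal{S}$, and $P^\ast$ is a shortest path from $s$ to $g$ on $G$.

\section{Main Analysis}\label{sec:main}

This section determines the worst-case ratio for unrestricted weights.

\begin{thm}\label{thm:main}
For every square tessellation with non-negative weights and any two distinct centers $s$ and $g$,
\[
C(P^\ast)\leq\sqrt{2}\,C_\infty(\pi^\ast)\leq\sqrt{2}\,C(\pi^\ast).
\]
There is a $3\times 2$ instance with $C(P^\ast)=\sqrt{2}$ and $C(\pi^\ast)=1$.
\end{thm}

The analyses in~\cite{J,KK} keep the squares in which $\pi^\ast$ travels at least a threshold distance, and find one path on $G$ that is short compared with $\pi^\ast$ in each of them.
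We construct a random path instead, so that the comparison has to hold only in expectation (Lemma~\ref{lem:sample}).
The construction combines two familiar devices: rounding at unit steps, as in line rasterization~\cite{B}, and averaging over an offset, as in the shifting technique~\cite{HM}.

We begin by moving the path off the sides of the squares.
Call a function $f:[0,L]\to\mathbb{R}$ \textit{regular} if it is $1$-Lipschitz and piecewise linear with finitely many pieces, $f(0)$ and $f(L)$ are integers, and $f(t)$ is a half-integer for only finitely many $t$.
A path $\gamma=(\gamma_1,\gamma_2)$ from $s$ to $g$ is \textit{regular} if both $\gamma_1$ and $\gamma_2$ are.

\begin{lem}\label{lem:regular}
For every path $\pi$ from $s$ to $g$ and every $\varepsilon>0$, there is a regular path $\gamma$ from $s$ to $g$ such that $\|\gamma'(t)\|_\infty=1$ for all but finitely many $t$, and
\[
C(\gamma)\leq C(\pi)+\varepsilon,\qquad C_\infty(\gamma)\leq C_\infty(\pi)+\varepsilon.
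\]
\end{lem}
\begin{proof}
Call an interval $[a,b]$ \textit{good} if some square contains both $\pi(a)$ and $\pi(b)$ and has weight at most $\alpha(\pi(t))$ for all $t\in(a,b)$.
We claim that every interval $[a_0,b_0]$ with $a_0<b_0$ in the domain of $\pi$ can be divided into finitely many good intervals.
We use induction on the number of squares that $\pi$ meets during the open interval $(a_0,b_0)$.
Let $Q$ be a lightest such square, and let $a$ and $b$ be the infimum and the supremum of $\{t\in(a_0,b_0)\mid\pi(t)\in Q\}$.
As $Q$ is closed, $[a,b]$ is good.
Each of the intervals $(a_0,a)$ and $(b,b_0)$ is either empty or covered by the induction hypothesis, because $\pi$ avoids $Q$ on it.
This proves the claim.

We obtain points $s=p_0,p_1,\dots,p_r=g$ and squares $Q_1,\dots,Q_r$, of weights $\beta_1,\dots,\beta_r$, such that $p_{i-1},p_i\in Q_i$ and
\[
\sum_{i=1}^r\beta_i\|p_i-p_{i-1}\|\leq C(\pi),\qquad
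\sum_{i=1}^r\beta_i\|p_i-p_{i-1}\|_\infty\leq C_\infty(\pi).
\]
Shrink the segment $p_{i-1}p_i$ towards the center of $Q_i$ by a factor $1-\delta$, where $0<\delta<1$.
The new segment lies in the interior of $Q_i$.
Join $s$, the $r$ new segments, and $g$ in this order by $r+1$ straight segments.
These lie in the convex set $\mathcal{S}$, and each has Euclidean length at most $\sqrt{2}\,\delta$.
For small $\delta$, the resulting polygonal path therefore satisfies both inequalities of the lemma.
No end point of any of its segments has a half-integer coordinate, so only finitely many points of each segment have one.
Parametrizing the path by arc length in the maximum norm gives $\gamma$.
\end{proof}

Next we round a regular path to a walk on $G$.
By a \textit{walk} we mean a sequence of vertices $s=z_0,z_1,\dots,z_N=g$ in which consecutive vertices are equal or adjacent.
For $i\in[N]$, let $q_i\in\{0,1,2\}$ be the number of coordinates in which $z_{i-1}$ and $z_i$ differ, and let
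\[
\bar\alpha_i=\frac{\alpha(z_{i-1})+\alpha(z_i)}{2}.
\]
Every walk contains a path from $s$ to $g$ on $G$, and the weights are non-negative.
So~\eqref{eq:w} gives
\begin{equation}\label{eq:walk}
C(P^\ast)\leq\sum_{i=1}^N\sqrt{q_i}\;\bar\alpha_i.
\end{equation}

Let $\gamma:[0,L]\to\mathcal{S}$ be a regular path from $s$ to $g$.
Extend it by $\gamma(t)=s$ for $t<0$ and $\gamma(t)=g$ for $t>L$.
Choose $\theta$ uniformly at random from $(-\frac12,\frac12)$, and let $N$ be the largest integer with $\theta+N<L+\frac12$.
Apart from finitely many values of $\theta$, which we discard, each of the points
\[
\gamma(\theta),\ \gamma(\theta+1),\ \dots,\ \gamma(\theta+N)
\]
lies in the interior of a square.
Let $z_i$ be the center of the square containing $\gamma(\theta+i)$.

\begin{lem}\label{lem:sample}
The sequence $z_0,\dots,z_N$ is a walk, and
\[
\E[N]=L,\qquad
\E\left[\sum_{i=1}^N\bar\alpha_i\right]=\int_0^L\alpha(\gamma(t))\,dt.
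\]
\end{lem}
\begin{proof}
The extended path is $1$-Lipschitz in the maximum norm, and $\|\gamma(\theta+i)-z_i\|_\infty<\frac12$ for all $i$.
Hence $\|z_i-z_{i-1}\|_\infty<\frac12+1+\frac12=2$.
This distance is an integer, so $z_{i-1}$ and $z_i$ are equal or adjacent.
Likewise, $|\theta|\leq\frac12$ and $|\theta+N-L|\leq\frac12$ give $\|z_0-s\|_\infty<1$ and $\|z_N-g\|_\infty<1$.
Thus $z_0=s$ and $z_N=g$.

The integer translates of $(-\frac12,\frac12)$ partition the real line up to a null set.
Therefore every bounded measurable function $\varphi$ satisfies
\[
\E\left[\sum_{i=0}^N\varphi(\theta+i)\right]=\int_{-1/2}^{L+1/2}\varphi(t)\,dt.
\]
Taking $\varphi=1$ gives $\E[N+1]=L+1$.
Taking $\varphi=\alpha\circ\gamma$ and using $\alpha(\gamma(\theta+i))=\alpha(z_i)$ gives
\[
\E\left[\sum_{i=0}^N\alpha(z_i)\right]=\int_0^L\alpha(\gamma(t))\,dt+\frac{\alpha(s)+\alpha(g)}{2}.
\]
The lemma follows, since $\sum_{i=1}^N\bar\alpha_i=\sum_{i=0}^N\alpha(z_i)-\frac12(\alpha(s)+\alpha(g))$.
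\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:regular} to $\pi^\ast$, and let $\gamma$ be the resulting path.
By~\eqref{eq:walk}, the bound $q_i\leq 2$, and Lemma~\ref{lem:sample},
\[
C(P^\ast)\leq\sqrt{2}\;\E\left[\sum_{i=1}^N\bar\alpha_i\right]
=\sqrt{2}\int_0^L\alpha(\gamma(t))\,dt
=\sqrt{2}\,C_\infty(\gamma)
\leq\sqrt{2}\,\bigl(C_\infty(\pi^\ast)+\varepsilon\bigr).
\]
Letting $\varepsilon\to0$ proves the upper bound.

The existence of an instance with ratio at least $\sqrt{2}$ is stated in~\cite{KK}; we give one for completeness (Figure~\ref{fig:tight}(a)).
Let $m=3$, $n=2$, $s=v_{11}$ and $g=v_{31}$.
Put $\alpha_{11}=\alpha_{31}=0$ and $\alpha_{22}=1$, and give the other squares weight $2$.
An inner vertex $v$ of a path on $G$ contributes at least $\alpha(v)$ to its length, so a path through a vertex of weight $2$ has length at least $2$.
The only other simple path is $s,v_{22},g$, and hence $C(P^\ast)=\sqrt{2}$.
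The polygonal path through $s$, $(\frac32,\frac32)$, $(\frac52,\frac32)$, $g$ has length $1$, and it is shortest by the upper bound.
\end{proof}

The argument applies to any path $\pi$ in place of $\pi^\ast$, and $\sum_i\bar\alpha_i$ is the $C_\infty$-length of the walk.
As $G$ has finitely many simple paths, it follows that some path on $G$ minimizes $C_\infty$ among all paths from $s$ to $g$.
In other words, for the maximum norm the grid graph solves the problem exactly.

\section{Analysis for Bounded Weights}

For $W\geq1$, let $\rho(W)$ be the supremum of $C(P^\ast)/C(\pi^\ast)$ over all instances, of any size, whose weights lie in $[1,W]$.
By scaling, this covers all instances with positive weights in which the largest weight is at most $W$ times the smallest.
Put
\[
W_0=\frac{3}{1+2\sqrt{6\sqrt{2}-8}}=1.2535\ldots.
\]

\begin{thm}\label{thm:bounded}
If $W\geq W_0$, then
\[
\rho(W)=\min\left\{\sqrt{2},\ \frac{1+W}{2}\right\}.
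\]
If $1\leq W<W_0$, then
\begin{equation}\label{eq:window}
\max\left\{\sqrt{4-2\sqrt{2}},\ \frac{1+W}{2}\right\}\leq\rho(W)\leq\sqrt{1+(\sqrt{2}-1)^2W^2},
\end{equation}
and the right-hand side is less than $1.026$ times the left-hand side.
\end{thm}

In Section~\ref{sec:main} we paid for every step as if it were diagonal.
We now bound the extra cost of diagonal steps by counting how often the path moves into another row or column (Lemma~\ref{lem:count}).
This count is large if the path oscillates around a line of the tessellation, and Lemma~\ref{lem:reflect} removes such oscillations.

A \textit{crossing} of a regular function $f$ is a time $t\in(0,L)$ such that $f(t)$ is a half-integer and $f-f(t)$ changes sign at $t$.
Let $\crs(f)$ be the number of crossings.
If $f(a)$ and $f(b)$ lie strictly on opposite sides of a half-integer, then there is a crossing between $a$ and $b$, because $f$ takes that value only finitely often.

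\begin{lem}\label{lem:count}
Suppose that all weights lie in $[1,W]$ and that $\kappa=(\sqrt{2}-1)W$ is at most $1$.
Then every regular path $\gamma:[0,L]\to\mathcal{S}$ from $s$ to $g$ satisfies
\[
C(P^\ast)\leq\int_0^L\alpha(\gamma(t))\,dt+\kappa\bigl(\crs(\gamma_1)+\crs(\gamma_2)-L\bigr).
\]
\end{lem}
\begin{proof}
Consider the random walk of Lemma~\ref{lem:sample}.
Each of its steps satisfies
\[
\sqrt{q_i}\;\bar\alpha_i\leq\bar\alpha_i+\kappa(q_i-1).
\]
For $q_i=0$ this follows from $\kappa\leq1\leq\bar\alpha_i$, for $q_i=1$ it is an equality, and for $q_i=2$ it follows from $\bar\alpha_i\leq W$.
If $z_{i-1}$ and $z_i$ differ in the $k$-th coordinate, then $\gamma_k$ has a crossing in $(\theta+i-1,\theta+i)$.
These intervals are disjoint, so $\sum_iq_i\leq\crs(\gamma_1)+\crs(\gamma_2)$.
By~\eqref{eq:walk},
\[
C(P^\ast)\leq\sum_{i=1}^N\bar\alpha_i+\kappa\bigl(\crs(\gamma_1)+\crs(\gamma_2)-N\bigr).
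\]
Taking expectations completes the proof.
\end{proof}

\begin{lem}\label{lem:reflect}
Let $M$ be a positive integer and $f:[0,L]\to[\frac12,M+\frac12]$ a regular function.
Then there are a finite union of intervals $U\subseteq[0,L]$ and regular functions $f^0,f^1:[0,L]\to[\frac12,M+\frac12]$, agreeing with $f$ at $0$ and $L$, with the following properties.
\begin{itemize}
\item[(a)] If $t\notin U$, then $f^0(t)=f^1(t)=f(t)$. If $t\in U$, then $f^0(t)=f(t)$ or $f^1(t)=f(t)$.
\item[(b)] $\displaystyle\frac{\crs(f^0)+\crs(f^1)}{2}\leq\int_{[0,L]\setminus U}|f'(t)|\,dt$.
\end{itemize}
\end{lem}
\begin{proof}
If $f$ has no crossing, take $U=\emptyset$ and $f^0=f^1=f$.
Otherwise, let $t_1<\dots<t_r$ be the crossings, put $t_0=0$ and $t_{r+1}=L$, and let $I_j=(t_j,t_{j+1})$ for $0\leq j\leq r$.
Call $I_j$ an \textit{excursion} if $1\leq j\leq r-1$ and $f(t_j)=f(t_{j+1})$.
Let $U$ be the union of the excursions.
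For $b\in\{0,1\}$, define
\[
f^b(t)=
\begin{cases}
2f(t_j)-f(t) & \text{if $t$ lies in an excursion $I_j$ with $j\equiv b \pmod 2$,}\\
f(t) & \text{otherwise.}
\end{cases}
\]
See Figure~\ref{fig:reflect}.
Property~(a) is immediate.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=0.85,yscale=0.9]
\foreach \o in {0,6,12} {
  \draw[very thin] (\o,0)--(\o+5,0);
  \draw[very thin] (\o,1)--(\o+5,1);
}
\draw[red,very thick] (0,-0.5)--(0.8,0)--(1.4,0.5)--(2,0)--(2.6,-0.4)--(3.2,0)--(4.4,1)--(5,1.5);
\foreach \x/\y in {0.8/0,2/0,3.2/0,4.4/1} \fill (\x,\y) circle (0.08);
\node at (1.4,-0.3) {\small$I_1$};
\node at (2.6,0.3) {\small$I_2$};
\node at (2.5,-1) {$f$};
\begin{scope}[xshift=6cm]
\draw[red,very thick] (0,-0.5)--(0.8,0)--(1.4,0.5)--(2,0)--(2.6,0.4)--(3.2,0)--(4.4,1)--(5,1.5);
\foreach \x/\y in {0.8/0,4.4/1} \fill (\x,\y) circle (0.08);
\node at (2.5,-1) {$f^0$};
\end{scope}
\begin{scope}[xshift=12cm]
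\draw[red,very thick] (0,-0.5)--(0.8,0)--(1.4,-0.5)--(2,0)--(2.6,-0.4)--(3.2,0)--(4.4,1)--(5,1.5);
\foreach \x/\y in {3.2/0,4.4/1} \fill (\x,\y) circle (0.08);
\node at (2.5,-1) {$f^1$};
\end{scope}
\end{tikzpicture}
\caption{Proof of Lemma~\ref{lem:reflect}. The horizontal lines are at consecutive half-integers, the dots mark crossings, and $I_1$ and $I_2$ are the excursions.}
\label{fig:reflect}
\end{figure}

The reflection on an excursion fixes the values at both of its ends, and it maps the set of half-integers onto itself.
Hence $f^b$ is continuous, and it is regular.
Since $I_j$ contains no crossing, $f(I_j)$ lies in a closed interval between two consecutive half-integers.
On an excursion $I_j$ we therefore have $|f^b(t)-f(t_j)|\leq1$.
We also have $\frac32\leq f(t_j)\leq M-\frac12$, because $f$ takes values on both sides of $f(t_j)$.
So $f^b$ takes values in $[\frac12,M+\frac12]$.

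It remains to prove~(b).
Like $f$, the function $f^b$ has no crossing inside any $I_j$.
Consider $t_j$ with $j\in[r]$.
Exactly one of $I_{j-1}$ and $I_j$ has index congruent to $b$ modulo $2$, and $f^b=f$ on the other.
If the former is an excursion, then the sign of $f-f(t_j)$ is reversed on just one side of $t_j$, so $t_j$ is not a crossing of $f^b$.
Otherwise $t_j$ remains a crossing.
Consequently, $\crs(f^0)+\crs(f^1)$ is the number of pairs $(j,I)$ such that $j\in[r]$, $I\in\{I_{j-1},I_j\}$, and $I$ is not an excursion.

Each of $I_0$ and $I_r$ occurs in one pair.
The integral of $|f'|$ over it is at least $\frac12$, as $f$ is an integer at one end and a half-integer at the other.
Every other interval $I_j$ that is not an excursion occurs in two pairs.
The integral of $|f'|$ over it is at least $1$, as $f(t_j)$ and $f(t_{j+1})$ are distinct half-integers.
Summing these bounds gives~(b).
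\end{proof}

The two lemmas together yield the upper bound.

\begin{lem}\label{lem:upper}
If $1\leq W\leq\sqrt{2}+1$, then $\rho(W)\leq R$, where
\[
R=\max\left\{\frac{1+W}{2},\ \sqrt{1+(\sqrt{2}-1)^2W^2}\right\}.
\]
\end{lem}
\begin{proof}
Fix an instance with weights in $[1,W]$, and note that $\kappa=(\sqrt{2}-1)W\leq1$.
Let $\gamma$ be the path obtained from $\pi^\ast$ by Lemma~\ref{lem:regular}.
For $k=1,2$, Lemma~\ref{lem:reflect} applied to $\gamma_k$ gives a set $U_k$ and functions $\gamma_k^0,\gamma_k^1$.
Both $\gamma^0=(\gamma_1^0,\gamma_2^0)$ and $\gamma^1=(\gamma_1^1,\gamma_2^1)$ are regular paths from $s$ to $g$ in $\mathcal{S}$.
Put $\sigma_k(t)=0$ for $t\in U_k$ and $\sigma_k(t)=|\gamma_k'(t)|$ for $t\notin U_k$.
Averaging the bounds of Lemma~\ref{lem:count} for $\gamma^0$ and $\gamma^1$, and using Lemma~\ref{lem:reflect}(b), we obtain
\[
C(P^\ast)\leq\int_0^L\Phi(t)\,dt,
\quad\text{where}\quad
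\Phi(t)=\frac{\alpha(\gamma^0(t))+\alpha(\gamma^1(t))}{2}+\kappa\bigl(\sigma_1(t)+\sigma_2(t)-1\bigr).
\]
Fix $t$ with $\|\gamma'(t)\|_\infty=1$.
Write $a=\alpha(\gamma(t))\geq1$ and $\mu=\min\{|\gamma_1'(t)|,|\gamma_2'(t)|\}$, so that $\|\gamma'(t)\|=\sqrt{1+\mu^2}\geq1$.
We show that $\Phi(t)\leq R\,a\,\|\gamma'(t)\|$ by distinguishing three cases.

\smallskip
\noindent\textit{Case (i): $t$ belongs to neither $U_1$ nor $U_2$.}
Then $\gamma^0(t)=\gamma^1(t)=\gamma(t)$ and $\sigma_1(t)+\sigma_2(t)=1+\mu$.
By the Cauchy--Schwarz inequality,
\[
\Phi(t)=a+\kappa\mu\leq a(1+\kappa\mu)\leq a\sqrt{1+\kappa^2}\sqrt{1+\mu^2}\leq R\,a\,\|\gamma'(t)\|.
\]

\noindent\textit{Case (ii): $t$ belongs to exactly one of $U_1$ and $U_2$.}
By Lemma~\ref{lem:reflect}(a), at least one of $\gamma^0(t)$ and $\gamma^1(t)$ equals $\gamma(t)$.
Moreover, $\sigma_1(t)+\sigma_2(t)\leq1$.
Hence
\[
\Phi(t)\leq\frac{a+W}{2}\leq\frac{1+W}{2}\,a\leq R\,a\,\|\gamma'(t)\|.
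\]

\noindent\textit{Case (iii): $t$ belongs to both $U_1$ and $U_2$.}
Then $\sigma_1(t)=\sigma_2(t)=0$.
Since $(3-2\sqrt{2})W\leq1$, we get
\[
\Phi(t)\leq W-\kappa=(2-\sqrt{2})W\leq\frac{1+W}{2}\leq R\,a\,\|\gamma'(t)\|.
\]

Integrating over $t$ gives $C(P^\ast)\leq R\,C(\gamma)\leq R\,(C(\pi^\ast)+\varepsilon)$, and we let $\varepsilon\to0$.
\end{proof}

For the lower bounds we use a chessboard strip and a uniformly weighted grid.
The bound for the latter is well known (see~\cite{BNTK}).
Shortest paths in a chessboard medium have been studied in their own right~\cite{ACM}, but we need only one explicit path.

\begin{lem}\label{lem:lower}
For every $W\geq1$, we have $\rho(W)\geq\min\{\sqrt{2},(1+W)/2\}$ and $\rho(W)\geq\sqrt{4-2\sqrt{2}}$.
\end{lem}
\begin{proof}
Let $m\geq3$ be odd, $n=2$, $s=(1,1)$ and $g=(m,1)$.
Put $\alpha_{xy}=1$ if $x+y$ is even and $\alpha_{xy}=W$ otherwise (Figure~\ref{fig:tight}(b)).
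Horizontal and vertical edges have weight $(1+W)/2$, and diagonal edges have weight at least $\sqrt{2}$.
A path from $s$ to $g$ on $G$ has at least $m-1$ edges.
On the other hand, $\alpha=1$ along the polygonal path through $s$, $(\frac32,\frac32)$, $(m-\frac12,\frac32)$, $g$.
Therefore
\[
\rho(W)\geq\frac{m-1}{m-2+\sqrt{2}}\cdot\min\left\{\sqrt{2},\ \frac{1+W}{2}\right\},
\]
and the first bound follows as $m\to\infty$.

Now let all weights be $1$, and let $g-s=(p,q)$ with positive integers $p$ and $q$.
Along an edge $e$, the function $x+(\sqrt{2}-1)y$ changes by at most $w(e)$.
Thus $C(P^\ast)\geq p+(\sqrt{2}-1)q$, whereas $C(\pi^\ast)=\sqrt{p^2+q^2}$.
Letting $q/p\to\sqrt{2}-1$ gives $\rho(W)\geq\sqrt{1+(\sqrt{2}-1)^2}=\sqrt{4-2\sqrt{2}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The lower bounds are given by Lemma~\ref{lem:lower}.
In the definition of $R$, the first term is at least the second if and only if
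\[
(8\sqrt{2}-11)W^2+2W-3\geq0,
\]
which for positive $W$ means $W\geq W_0$.
So Lemma~\ref{lem:upper} gives the upper bounds for $W\leq2\sqrt{2}-1$.
For larger $W$ we have $(1+W)/2>\sqrt{2}$, and Theorem~\ref{thm:main} applies.

Finally, consider the quotient of the right-hand side of~\eqref{eq:window} by its left-hand side, and put $W_1=2\sqrt{4-2\sqrt{2}}-1\approx1.165$.
For $W\leq W_1$ the denominator is constant, so the quotient increases.
For $W_1\leq W\leq W_0$ the denominator is $(1+W)/2$, and the derivative of the quotient has the sign of $(\sqrt{2}-1)^2W-1$, which is negative.
The maximum is thus attained at $W_1$, where the quotient is $1.0257\ldots<1.026$.
\end{proof}

The exact value of $\rho(W)$ for $1<W<W_0$ remains open.

\section{Analysis in Higher Dimensions}

Let $d\geq2$, and let $\mathcal{S}\subset\mathbb{R}^d$ be a box tessellated by unit cubes with non-negative weights, whose centers form the set $V=[n_1]\times\dots\times[n_d]$.
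The definitions of $\alpha$, $C$, $C_\infty$, $E$ and $w$ carry over word for word.
A vertex of $G$ now has up to $3^d-1$ neighbors.

\begin{thm}\label{thm:dim}
For every such tessellation and any two distinct centers $s$ and $g$,
\[
C(P^\ast)\leq\sqrt{d}\,C(\pi^\ast).
\]
For every $d\geq2$, there is an instance with $C(P^\ast)=\sqrt{d}$ and $C(\pi^\ast)=1$.
\end{thm}
\begin{proof}
Call a path regular if all its $d$ coordinates are regular.
The proofs of Lemmas~\ref{lem:regular} and~\ref{lem:sample} remain valid; the only change is that the joining segments in Lemma~\ref{lem:regular} have length at most $\sqrt{d}\,\delta$.
Inequality~\eqref{eq:walk} holds with $q_i\leq d$.
As in the proof of Theorem~\ref{thm:main}, we conclude that $C(P^\ast)\leq\sqrt{d}\,C_\infty(\pi^\ast)\leq\sqrt{d}\,C(\pi^\ast)$.

For the instance, take $V=[3]\times[2]^{d-1}$, $s=(1,1,\dots,1)$, $g=(3,1,\dots,1)$ and $c=(2,2,\dots,2)$.
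Give weight $0$ to the cubes of $s$ and $g$, weight $1$ to the cube of $c$, and weight $d$ to all other cubes.
A path from $s$ to $g$ on $G$ through a vertex of weight $d$ has length at least $d$.
The only other simple path is $s,c,g$, so $C(P^\ast)=\sqrt{d}$.
The polygonal path through $s$, $(\frac32,\frac32,\dots,\frac32)$, $(\frac52,\frac32,\dots,\frac32)$, $g$ pays only for one edge of the cube of $c$.
It has length $1$, and it is shortest by the upper bound.
\end{proof}

\end{document}
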